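# Tight Worst-Case Loss Exponents for Cloud Resource Reservation with Continuous Job Sizes and Few Migrations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a loss system of $L$ servers, each with $n\ge 2$ resources. Jobs with vector sizes and rewards are admitted or rejected on arrival, and the objective is to maximize the long-run reward. Existing guarantees for this problem fix a finite set of job sizes. We allow any size distribution that has a bounded density and stays away from the zero vector. Arrivals are Poisson, service times are exponential with rates in a fixed range, and rewards are bounded.

We ask how much reward is lost against the fluid optimum when $c$ migrations per job are allowed. For every integer $c\ge0$, the worst-case optimal loss is $L^{\alpha_c}$ up to logarithmic factors, where

$$\frac1{\alpha_c}=1+\frac1n+\frac1{n^2}+\dots+\frac1{n^{c+1}}.$$

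The upper bound is attained by a reservation policy that moves no job more than $c$ times. The lower bound holds on an explicit workload, for every non-anticipating policy that averages at most $c$ migrations per job. Each additional migration therefore gains a polynomial factor in the worst case. About $\log_n\log L$ migrations per job are necessary and sufficient to come within logarithmic factors of the worst-case loss under unlimited repacking.

## 1 Introduction

Cloud providers rent out Virtual Machines and containers that reserve CPU, memory and other resources. A job must fit entirely in one server, so revenue depends on how well jobs fit together. Psychas and Ghaderi [12] modeled this as a loss system with $L$ servers and finitely many job types. Their policy reserves slots in advance, and it may migrate one job into the slot vacated by a departure. It earns at least half of the optimal reward as $L\to\infty$.

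Two questions remain. The first concerns the number of sizes, which in practice is not small compared with $L$. A Google cluster trace contains more than 10,000 distinct CPU–memory requests [11], and the trace experiments in [12] first round requests to powers of $1/2$. The second concerns migration, which disrupts running jobs. It is not known what one migration per departure buys when sizes are so diverse, or whether a second would buy more.

For instance, suppose CPU-heavy jobs have sizes scattered around $(0.65,0.35)$, and memory-heavy jobs around $(0.35,0.65)$. A server holds one of each. When a job leaves, it leaves a hole of a particular shape. We can wait for an arrival that fits closely, and the hole earns nothing meanwhile. We can accept a loose fit, and waste capacity for a whole service time. Or we can migrate a closely fitting job from another server, which seems only to move the hole.

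In this paper we determine the worst-case value of migration when sizes have a bounded density. With $c$ migrations per job, the optimal loss grows as $L^{\alpha_c}$ up to logarithmic factors:

| | $c=0$ | $c=1$ | $c=2$ | unlimited |
|---|---|---|---|---|
| two resources | $2/3$ | $4/7$ | $8/15$ | $1/2$ |
| three resources | $3/4$ | $9/13$ | $27/40$ | $2/3$ |

### 1.1 Related Work

With finitely many types and infinitely many servers, Stolyar and Zhong [14] obtain a sublinear gap in the number of occupied servers. Hong, Xie and Wang [6] obtain a square-root gap. For overloaded loss networks with pooled resources, Xie, Gurvich and Küçükyavuz [15] obtain a logarithmic gap. These bounds, like those of [12], treat the set of types as fixed. Continuous sizes are studied in [11, 16], in queueing models whose objective is stability.

The two ends of our range of exponents have precedents. Karp, Luby and Marchetti-Spaccamela [8] showed that offline packing of $N$ uniform $n$-dimensional items wastes about $N^{1-1/n}$. Shor [13] analyzed online packing through geometric matching. Closest to our work is Kanoria's dynamic spatial matching [7]. There, $m$ free supply units give matching distance $\Theta(m^{-1/n})$, and matches are never revised. Balancing $m$ against $Lm^{-1/n}$ suggests our exponent for $c=0$. To our knowledge, the exponents for $1\le c<\infty$ are new.

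Migration has also been studied under adversarial inputs, for bin packing [3, 9] and for metric matching [5]. Those works bound competitive ratios and do not identify the lower-order loss studied here.

We borrow several ideas. Slots and refill migrations come from [12], and equal-mass size classes from linear grouping [4]. Our thresholds on a tree follow Hierarchical Greedy [7], with a separate share of the arrivals for each controller in the spirit of [1]. Charging operations to a binary tree over time comes from data-structure lower bounds [10].

### 1.2 Contributions

All results assume $n\ge2$ and a regular workload (Definition 1).

**Staged Reservation.** We give a policy with loss $O(L^{\alpha_c}\log^6L)$ that moves no job more than $c$ times (Theorem 1). It keeps almost all jobs in tightly fitting slots. Spare slots of every such size would be too expensive, so it keeps spare *jobs*, which run in looser slots until they are needed. The looser slots are refilled in the same way, for at most $c$ rounds. The arrival rates need not be known, provided each job's service rate is observed (Corollary 2).

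**A Matching Lower Bound.** On a workload like the example above, every policy that averages $c$ migrations per job loses $\Omega(L^{\alpha_c}/\log^{23}L)$ (Theorem 2). The policy may know the workload, use the whole history, and spend its migrations at any time. For policies that never migrate, we also prove a bound $\Omega(L^{\alpha_0})$ on every regular workload that has resource-proportional rewards and whose fluid optimum fills the servers (Proposition 2).

**Analysis Technique.** The main difficulty in the lower bound is that a policy can arrange jobs in advance so that later migrations do more. We convert any policy into a family of chains of arrivals and departures. A weighted count of chains then shows that advance arrangement gains only logarithmic factors.

### 1.3 Notations

We write $\ell=\log L$ and $x^+=\max\{x,0\}$. Vectors are compared coordinatewise. The letter $C$ and the symbol $O(\cdot)$ stand for constants that depend only on $n$ and the parameters in Definition 1. They never depend on $L$ or $c$. Throughout, $L$ is larger than such a constant. The *drift* of a jump process is its conditional expected rate of change.

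## 2 Model and Definitions

**Cloud Model.** There are $L$ servers, each with one unit of each of $n\ge2$ resources. A *configuration* is a finite multiset of vectors in $[0,1]^n$ whose sum is at most $\mathbf 1$. The sizes of the jobs in a server must always form a configuration.

**Job and Traffic Model.** A job has a type $\theta=(s,u,\mu)$, which is observed on arrival. It has size $s\in[0,1]^n$, earns reward at rate $u\in[0,1]$ while in service, and needs an independent exponential service time of rate $\mu$. Jobs arrive as a Poisson process with intensity $L\lambda(d\theta)$. The *workload* is the measure $\rho(d\theta)=\lambda(d\theta)/\mu$.

**Definition 1 (Regular Workload).** Fix $a\ge1$, $B>0$ and $\delta>0$. A workload is *regular* if every service rate lies in $[1,a]$, every size has a coordinate of at least $\delta$, and the size marginal of $\rho$ has a density bounded by $B$.

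No smoothness or lower bound on the density is assumed. A server holds at most $K=n/\delta$ jobs.

**Policies.** The system starts empty. A policy rejects or places each job on arrival, and it never drops an admitted job. At any time it may migrate jobs, without affecting their service. Each moved job counts as one migration. A policy may be randomized and may use the entire past, but it does not see future arrivals or remaining service times.

**Definition 2 (Migration Budget).** Let $A(t)$ and $M(t)$ count admissions and migrations up to time $t$. A policy has *budget* $c$ if $\limsup_{t\to\infty}\mathbb EM(t)/\mathbb EA(t)\le c$, where $0/0=0$.

The rule of [12], at most one migration per departure, has budget $1$.

**Optimization Objective.** We maximize

$$F^\pi(L)=\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E\big[\text{total reward rate at time }t'\big]\,dt'.$$

## 3 A Static Optimization and Its Rounding

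Let $U^\star$ be the supremum of $\int u\,dy$ over measures $y$ on types and probability measures $x$ on configurations such that

$$y\le\rho,\qquad \text{the size marginal of }y\text{ equals }\int\sum_{s\in\mathbf k}\delta_s\;x(d\mathbf k).\tag{1}$$

Here $\delta_s$ is the unit mass at $s$. This is the linear program of [12] with a continuum of types.

Under any policy, the jobs in service are a subset of those in an infinite-server system. Hence the time-averaged expected numbers of jobs and configurations, divided by $L$, satisfy (1). The *loss*

$$\Delta^\pi(L)=LU^\star-F^\pi(L)$$

is therefore nonnegative.

Fix a feasible $y$ with $\int u\,dy\ge U^\star-1/L$, and let $\bar y\le B$ be its total mass. If $\bar y\le1$, we can retain each arrival with probability $dy/d\rho$ and give it a server of its own. Erlang's formula then gives loss $O(\sqrt L)$, which is within all our upper bounds. So we assume $\bar y>1$ when constructing the policy.

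### 3.1 A Tree of Slot Sizes

Let $b$ be the smallest power of two with $b\ge500a^2$. Order the points of $[0,1)^n$ by interleaving the binary digits of their coordinates. Every dyadic cube is an interval in this order.

For each $k\ge0$, cut the order at quantiles into $b^{nk}$ intervals of equal $y$-mass. These are the *nodes of level $k$*. They form a tree in which each node has $b^n$ children. Let $\mathcal D(Q)$ be the smallest dyadic cube that contains node $Q$. A *slot* for $Q$ reserves the upper corner $\bar s(Q)$ of $\mathcal D(Q)$, so any job with size in $Q$ fits in it.

**Lemma 1.** For every level $k$ and every $N>0$, one can fractionally pack exactly $Nb^{-nk}$ slots for each level-$k$ node into at most $(N/\bar y)(1+Cb^{-k})$ servers.

*Proof.* By scaling, take $N=\bar y$. Surplus slots can be deleted, so it suffices to cover the demands $y(Q)$. By LP duality, the minimum number of servers is $\sum_Qy(Q)p(Q)$, for some prices $p(Q)\ge0$ that sum to at most $1$ on every configuration of slots.

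Put $\bar p(s)=\max\{p(Q):\bar s(Q)\le s\}$, with $\max\varnothing=0$. This function is nondecreasing, takes values in $[0,1]$, and sums to at most $1$ on every configuration. By (1), $\int\bar p\,dy\le1$.

For a cube $\mathcal D$, let $\operatorname{osc}\mathcal D$ be the difference of $\bar p$ between its upper and lower corners. For $s\in Q$ we have $p(Q)\le\bar p(s)+\operatorname{osc}\mathcal D(Q)$. It remains to show that $\sum_Qy(Q)\operatorname{osc}\mathcal D(Q)\le Cb^{-k}$.

The dyadic cubes of side $h$ lie on at most $nh^{1-n}$ diagonals, and the oscillations telescope along each diagonal. Their total oscillation is thus at most $nh^{1-n}$.

Take $h=b^{-k}$. Nodes that lie inside a cube of side $h$ contribute at most $Bh^n\cdot nh^{1-n}$. A larger cube equals $\mathcal D(Q)$ for fewer than $2^n$ nodes, because such a node must straddle a boundary between two consecutive children of the cube. Each node has mass at most $Bh^n$. So the remaining nodes contribute at most $2^nBh^n\sum_{i\ge1}n(2^ih)^{1-n}\le Ch$. ∎

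## 4 Staged Reservation Algorithm

We call the policy SRA. Its parameters come from the following estimate. Suppose we can tolerate a loss of $\Lambda$. By Lemma 1, a stage that holds $N$ jobs can afford relative rounding error $\Lambda/N$, so it needs about $(N/\Lambda)^n$ slot sizes. Each size needs a few spare jobs, so the next stage holds about $(N/\Lambda)^n$ jobs. Once this number falls below $\Lambda$, we can afford empty slots in place of spare jobs.

**Stages.** Fix an integer $c\ge0$. For a constant $C_1$ chosen below, put

$$\Lambda=b\,\ell^4L^{\alpha_c},\qquad L'=L-C_1\Lambda\ell^2,\qquad N_0=L'\bar y.$$

Since $\alpha_c\le n/(n+1)$, we have $N_0>\Lambda$. Define

$$k_j=\lfloor\log_b(N_j/\Lambda)\rfloor,\qquad N_{j+1}=\ell^4b^{nk_j},\qquad\eta_j=N_{j+1}/N_j.$$

Stop at the first $J$ with $N_{J+1}\le\Lambda$. The stages are $0,\dots,J$, and stage $0$ has the tightest slots.

**Lemma 2.** We have $J\le c$, $\eta_j\le1/b$, and $k_0>k_1>\dots>k_J\ge0$.

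*Proof.* Put $z_j=N_j/\Lambda$, so that $z_{j+1}\le z_j^nL^{-\alpha_c}/b$. Let $e_j=\sum_{i=1}^{c+1-j}n^{-i}$. Then $z_0\le L^{1-\alpha_c}=L^{\alpha_ce_0}$ and $ne_j-1=e_{j+1}$. By induction, $z_j\le L^{\alpha_ce_j}$. Since $e_{c+1}=0$, we get $J\le c$. Since $(n-1)e_j\le1$, we get $z_{j+1}\le z_j/b$, which gives the other claims. ∎

**Pools and Slots.** Stage $j$ has one *pool* of slots for each node of level $k\le k_j$. It also has a *top pool* of $\lceil2\Lambda\rceil$ slots, each a whole server. Define

$$N_{j,k}=N_jb^{-nk},\qquad\gamma_{j,k}=b^{k-k_j-1},\qquad m_{j,k}=\gamma_{j,k}N_{j,k},\qquad T_{j,k}=N_{j,k}-m_{j,k}.$$

The *subtree* of a node consists of the node and its descendants. SRA tries to keep $T_{j,k}$ jobs assigned to the stage-$j$ pools in the subtree of each level-$k$ node. After the targets of its children are subtracted, the target for the node's own pool is $(b-1)m_{j,k}$. This formula also holds for $k=k_j$.

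**Proposition 1.** If $C_1$ is large enough, slots can be laid out in the $L$ servers so that all top pools are present and the following holds. The number of stage-$j$ slots in the subtree of any node of level $k\le k_j$ is $(1-\eta_j)T_{j,k}+O(\ell)$ for $j<J$, and $(1+\eta_J)T_{J,k}+O(\ell)$ for $j=J$.

*Proof.* See Appendix A. ∎

The layout never changes. A job assigned to a pool is a *member* of that pool and of its stage. A member is *seated* if it occupies one of the pool's slots, and *waiting* otherwise. A waiting member normally runs in a slot of a later stage. Let $S_j(Q)$ count the members of stage-$j$ pools in the subtree of $Q$.

**Scheduling an Arriving Job.** An arrival is *retained* with probability $(L'/L)\,dy/d\rho$ and is rejected otherwise. Let $Q_i$ be the level-$i$ node that contains its size. A retained job starts with $j=0$ and $k=k_0$.

1. Set $k\leftarrow\min(k,k_j)$.
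2. Independently draw a label $i\in\{0,\dots,k_j\}$ with probability $8a\gamma_{j,i}$, and no label with the remaining probability.
3. If there is a label $i\le k$ and $S_j(Q_i)\ge T_{j,i}$, set $k\leftarrow i-1$.
4. Join the stage-$j$ pool of $Q_k$, or the top pool if $k=-1$. If that pool has a free slot, take it and stop.
5. Otherwise, if $j<J$ and $k\ge0$, increase $j$ by one and return to step 1.
6. Otherwise, reject the job but keep it in its pools as a *phantom*.

The label probabilities sum to at most $16a/b<1$. A phantom earns nothing. In all bookkeeping it is treated as an ordinary job, with a simulated service time of rate $\mu$.

**Migrating Jobs after a Departure.** A departing job leaves all its pools. Whenever a slot is vacated in a pool with waiting members, one of them is chosen uniformly at random and moved into the slot. That job leaves its pools of later stages. This may vacate another slot, to which the same rule applies.

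Every migration takes a job to an earlier stage and the vacancy to a later one. So each job is moved at most $J\le c$ times, and each departure, real or simulated, causes at most $c$ migrations. Arrivals cause none.

The following two theorems are our main results.

**Theorem 1.** For every regular workload with $n\ge2$ and every integer $c\ge0$, SRA moves no job more than $c$ times, and

$$\Delta^{\rm SRA}(L)\le C\,L^{\alpha_c}\log^6L.$$

**Definition 3 (Paired Workload).** Let $s^\circ=(0.6,0.3,\dots,0.3)$ and $\varrho\ge1$. There are two classes of jobs, each with arrival rate $\varrho L$ and service rate $1$. A job has a uniform *position* $\mathbf x\in[0,1]^n$. Its size is $s^\circ+\mathbf x/10$ in the first class and $\mathbf 1-s^\circ-\mathbf x/10$ in the second. Its reward rate is the average of the coordinates of its size.

This workload is regular with $a=1$, $B=10^n\varrho$ and $\delta=1/2$.

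**Theorem 2.** For the paired workload with $n\ge2$, every integer $c\ge0$ and every policy $\pi$ with budget $c$,

$$\Delta^\pi(L)\ge\frac{L^{\alpha_c}}{C\log^{23}L}.$$

With any number of migrations, $\Delta^\pi(L)\ge L^{1-1/n}/C$.

The constants do not depend on $c$, so $c$ may grow with $L$. Since

$$\tfrac12n^{-(c+2)}\le\alpha_c-(1-1/n)\le n^{-(c+2)},\tag{2}$$

the next statement is immediate.

**Corollary 1.** With $c=\lceil\log_n\log L\rceil$, SRA has loss $O(L^{1-1/n}\log^6L)$ on every regular workload. On the paired workload, loss $L^{1-1/n}(\log L)^{O(1)}$ requires $c\ge\log_n\log L-\log_n\log\log L-O(1)$.

*Remark.* For fixed $c$, Theorem 2 is thus not an artifact of the fluid benchmark. On the paired workload, the same gap separates budget-$c$ policies from an actual policy with more migrations.

Two further results are proved in Appendix C.

**Corollary 2.** The guarantees of Theorem 1 are attained by a policy that knows only $L,n,a,B,\delta$ and the types of the jobs that have arrived.

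**Proposition 2.** Consider any regular workload in which $u$ is the average of the coordinates of $s$, and $U^\star=1$. Every policy that never migrates has $\Delta^\pi(L)\ge L^{n/(n+1)}/C$.

We prove Theorem 1 in Section 5 and Theorem 2 in Section 6.

## 5 Drift Analysis under SRA

In this section, "jobs" include phantoms. The retained jobs then form an infinite-server system. We show, one stage at a time, that every $S_j(Q)$ stays near its target.

### 5.1 Balanced States

Let $Y_0(Q)$ count the jobs present with size in $Q$. For $j\ge1$, let $Y_j(Q)$ count the waiting members of stage-$(j-1)$ pools in the subtree of $Q$. For $Q$ of level at most $k_j$, put

$$V_j(Q)=Y_j(Q)-S_j(Q).$$

Thus $V_j(Q)$ counts the members that stage $j$ has diverted to pools above $Q$.

**Definition 4 (Balanced State).** A state is *$(-1)$-balanced* if, for each node $Q$ of level $k\le k_0$, both $Y_0(Q)-N_{0,k}$ and the drift of $Y_0(Q)$ are at most $\ell\sqrt{N_{0,k}}$ in absolute value. It is *$j$-balanced* if in addition

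$$|S_i(Q)-T_{i,k}|\le\ell^2/\gamma_{i,k}$$

for all $0\le i\le j$ and all nodes $Q$ of level $k\le k_i$.

Because $n\ge2$, we have $\gamma_{j,k}^2N_{j+1}b^{-nk}=\ell^4b^{(n-2)(k_j-k)-2}\ge\ell^4/b^2$. Consequently,

$$\frac{\ell^2}{\gamma_{j,k}}\le\frac{b^2}{\ell^2}\,\eta_jm_{j,k},\qquad\ell\sqrt{N_{0,k}}\le\frac b\ell\,m_{0,k}.\tag{3}$$

**Lemma 3.** Let $0\le j\le J$, let $Q$ have level $k\le k_j$, and put $h_j=N_0/N_j$.

(a) In a $j$-balanced state, the stage-$j$ pool of $Q$ has $(1+O(\eta_j/\ell^2))(b-1)m_{j,k}$ members. If $j<J$, then $(1+O(\ell^{-2}))\eta_j(b-1)m_{j,k}\ge1$ of them are waiting. If $j=J$, the pool has a free slot.

(b) In a $(j-1)$-balanced state, $|Y_j(Q)-N_{j,k}|\le m_{j,k}/2$.

(c) In a $(j-1)$-balanced state, every member of stage $j$ leaves that stage at a rate in $[h_j/2,\,2ah_j]$.

*Proof.* (a) Subtract the subtree counts of the children of $Q$ from that of $Q$, for members and for slots. By Proposition 1 and (3), all errors are $O(\eta_jm_{j,k}/\ell^2)$.

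(b) For $j=0$, use (3). For $j\ge1$, the stage-$(j-1)$ pools of nodes are full by (a). Hence $Y_j(Q)$ equals $S_{j-1}(Q)$ minus the number of slots in the subtree, which gives

$$Y_j(Q)=N_{j,k}-(1+O(\ell^{-2}))\,\eta_{j-1}m_{j-1,k}.$$

Finally, $\eta_{j-1}m_{j-1,k}=\gamma_{j-1,k}N_{j,k}\le m_{j,k}/b$.

(c) At stage $0$, the rates lie in $[1,a]$. Note that a departure, together with its migrations, removes at most one member from each stage.

A member of stage $j\ge1$ waits in a stage-$(j-1)$ pool. Say this pool has $P$ members, of which $P'$ are waiting. The job leaves stage $j$ in one of two ways. Either it leaves stage $j-1$ itself, or a seated member of the pool does so and the job is drawn, which has probability $1/P'$.

So if the rates at stage $j-1$ lie in $[r_-,r_+]$, its rate lies in $(P/P')[r_-,r_+]$. By (a), $P/P'=(1+O(\ell^{-2}))/\eta_{j-1}$. There are at most $k_0+1=O(\ell)$ stages, so the error factors multiply to $1+o(1)$. ∎

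### 5.2 Drift toward the Targets

**Lemma 4.** Let $Q$ have level $k\le k_j$, and put $\phi_j=\gamma_{j,k}N_{0,k}=h_jm_{j,k}$. In a $(j-1)$-balanced state, $S_j(Q)$ jumps by $\pm1$ at total rate at most $5aN_{0,k}$. Its drift is at least $\phi_j/8$ if $S_j(Q)<T_{j,k}$, and at most $-\phi_j/8$ otherwise.

*Proof.* Retained jobs arrive in $Q$ at a rate in $[N_{0,k},aN_{0,k}]$. By Lemma 3, $S_j(Q)$ decreases at rate at most $2ah_jY_j(Q)\le4aN_{0,k}$. This gives the total rate.

All node pools of stages before $j$ have waiting members, so they are still full after the next transition. Hence $S_j(Q)$ has the same drift as

$$Y_0(Q)-\sum_{i\le j}V_i(Q).$$

*Earlier stages.* Let $i<j$. The count $V_i(Q)$ increases only when an arrival in $Q$ has a stage-$i$ label at most $k$. This happens at rate at most $16a^2\phi_i$. Also $V_i(Q)\le2m_{i,k}$, so it decreases at rate at most $4a\phi_i$.

By Lemma 2, $\sum_{i<j}\phi_i\le2\phi_j/b$. Together with (3), this shows that $Y_0(Q)-\sum_{i<j}V_i(Q)$ has drift at most $(32a^2/b+o(1))\phi_j$ in absolute value.

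*Below the target.* If $S_j(Q)<T_{j,k}$, then $V_j(Q)\ge m_{j,k}/2$, so $V_j(Q)$ decreases at rate at least $\phi_j/4$. Only labels less than $k$ can increase it, and they do so at rate at most $16a^2\phi_j/b$. The drift of $S_j(Q)$ is therefore at least $(1/4-48a^2/b-o(1))\phi_j\ge\phi_j/8$.

*At or above the target.* Now $V_j(Q)\le3m_{j,k}/2$, so it decreases at rate at most $3a\phi_j$. With probability at least $1/2$, an arrival in $Q$ draws no label at most $k$ in the earlier stages. It then reaches stage $j$, where label $k$ diverts it. So $V_j(Q)$ increases at rate at least $4a\phi_j$. The drift of $S_j(Q)$ is at most $(-a+32a^2/b+o(1))\phi_j\le-\phi_j/8$. ∎

**Proposition 3.** Uniformly over $t\ge2L^2$, the state at time $t$ is $J$-balanced with probability at least $1-e^{-\ell^2/C}$.

*Proof.* This follows from Lemma 4 by an exponential Lyapunov function. See Appendix B. ∎

**Proof of Theorem 1.** In a $J$-balanced state, every node pool of stage $J$ has a free slot. So does the top pool of each stage $j$, since it has $V_j(\text{root})<2m_{j,0}<2\Lambda$ members. An arrival in such a state does not become a phantom.

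By Proposition 3, phantoms are created at long-run rate at most $aBLe^{-\ell^2/C}=o(1)$. Each forfeits expected reward at most $1$. Therefore

$$F^{\rm SRA}(L)\ge L'\int u\,dy-o(1)\ge LU^\star-C\Lambda\ell^2.\qquad∎$$

## 6 Lower Bound Analysis

Fix the paired workload and a policy with budget $c$ and loss $\Delta$. The notation of Sections 4 and 5 is not used here.

The proof compares the packings at the two ends of a time window. This comparison pairs up the admissions and departures in the window. Small waste forces the pairs to be short, and they must be shorter in longer windows. We show that each migration pays for one re-pairing, and that a re-pairing can gain only limited precision.

### 6.1 Preliminary Reductions

A server holds at most one job of each class. Two jobs of different classes with the same position fill a server, so $U^\star=1$. Let $R(t)$ be $L$ minus the total reward rate at time $t$.

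The *length* of a pair is the sup-norm distance between its two positions. A server with jobs at $\mathbf x$ and $\mathbf x'$ contributes $\|\mathbf x-\mathbf x'\|_1/(10n)$ to $R(t)$. Any other server contributes at least $0.3$. Hence

$$\text{total length of co-located pairs}+\#\{\text{servers with fewer than two jobs}\}\le10nR(t).\tag{4}$$

The jobs of each class form a subset of a Poisson set of intensity at most $\varrho L$. So the expected number of pairs of jobs of different classes within distance $d$ is at most $\varrho^2L^2(2d)^n$. For $d=L^{-1/n}/C$, this is at most $L/2$. Then (4) gives $\mathbb ER(t)\ge L^{1-1/n}/C$, which is the last claim of Theorem 2.

By this bound and (2), we may assume $c\le\ell$. Put $\bar\Delta=\Delta+L^{1-1/n}$, so that $\bar\Delta\le C\Delta$. It suffices to bound $\bar\Delta$ from below, and we may assume $\bar\Delta\le L^{n/(n+1)}$.

**The Horizon.** We observe the system on $(t_0,t_0+\ell^{-3}]$, where $t_0$ is independent and uniform on a very long interval $[0,t^*]$. Put $W=L\ell^{-3}$, and let $D$ be the expected number of departures in the horizon. If $t^*$ is large enough, time averaging gives the following.

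- We have $\mathbb ER(t_0+t)\le2\bar\Delta$ for all $t\in[0,\ell^{-3}]$. By (4), this implies $W\le D\le2W$.
- The expected number of admissions is within $1$ of $D$.
- The expected number of migrations is at most $cD+1$.

**Windows.** The *size* $|I|$ of a time interval $I$ is $L$ times its duration. Halve the horizon repeatedly until the sizes lie in $(\bar\Delta\ell^2,2\bar\Delta\ell^2]$. The resulting *windows* form a binary tree with at most $2\ell$ generations and at most $W/(\bar\Delta\ell^2)$ leaves. We write $I'$ and $I''$ for the earlier and later child of $I$.

### 6.2 From Migrations to Chains

At each endpoint $t$ of a leaf, define a perfect matching $\mathcal M_t$ of the jobs present. Jobs that share a server are matched. The others are matched in order of arrival, forming *artificial* pairs. To make the number of jobs even, a dummy job at position $\mathbf 0$ is present at $t$ exactly when the number of real jobs is odd. By (4), the total length of $\mathcal M_t$ and its number of artificial pairs both have expectation at most $C\bar\Delta$.

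An *event* is an admission or a departure in the horizon. Its position is that of its job. This includes at most one dummy event at the end of each leaf.

For a window $I=(t_1,t_2]$, form a graph $\Gamma_I$ as follows.

- Its vertices are the events of $I$, a copy of each job present at $t_1$, and a copy of each job present at $t_2$.
- For each job alive during $I$, an edge joins its first vertex (its admission or its copy at $t_1$) to its last vertex (its departure or its copy at $t_2$).
- The two sets of copies carry the edges of $\mathcal M_{t_1}$ and $\mathcal M_{t_2}$.

Events have degree one, and all other vertices have degree two. The paths of $\Gamma_I$ therefore define a perfect matching $\sigma_I$ of the events of $I$. It is determined by the history up to $t_2$. By the triangle inequality,

$$\mathbb E[\text{total length of }\sigma_I]\le C\bar\Delta.\tag{5}$$

A *switch* replaces two edges by two other edges that match the same four vertices. Let $e_I$ be the least number of switches that turn $\sigma_{I'}\cup\sigma_{I''}$ into $\sigma_I$.

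**Lemma 5.** $\mathbb E\sum_Ie_I\le(c+C\ell^{-2})D$, where the sum is over non-leaf windows.

*Proof.* Let $t$ be the midpoint of $I=(t_1,t_2]$. Each pair of $\mathcal M_t$ appears once in $\Gamma_{I'}$ and once in $\Gamma_{I''}$. Switch these two edges so that they join the two copies of each job. Doing so for all pairs yields $\Gamma_I$, with some edges subdivided.

Each step changes the matching of path ends by at most one switch. It changes nothing if one of the two edges lies on a cycle. A pair that also belongs to $\mathcal M_{t_1}$ or $\mathcal M_{t_2}$ lies on its own 4-cycle until its turn. Hence

$$e_I\le|\mathcal M_t\setminus(\mathcal M_{t_1}\cup\mathcal M_{t_2})|.$$

Over all $I$, artificial pairs contribute at most $CW\ell^{-2}$ in expectation.

Call a maximal period during which two given jobs share a server an *episode*. Every other pair counted above belongs to an episode that contains the midpoint of $I$ and neither endpoint. An episode has this property for at most one window.

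Each migration ends at most one episode, which accounts for at most $cD+1$ episodes in expectation. Each admission or migration starts at most one episode. An episode ends by a departure at rate $2$. So the expected number that start in the horizon and end there by a departure is at most $2\ell^{-3}((c+1)D+2)\le CD\ell^{-2}$. ∎

Define the *past* of a window by

$$\mathcal P(\text{root})=\varnothing,\qquad\mathcal P(I')=\mathcal P(I),\qquad\mathcal P(I'')=\mathcal P(I)\cup\{I'\}.$$

The windows in $\mathcal P(I)$ partition the part of the horizon before $I$. In $\mathcal P(I)\cup\{I\}$, sizes are nonincreasing in time, and the members earlier than a member $H$ are exactly $\mathcal P(H)$.

**Definition 5 (Chain).** A *chain for $I$* is a path on distinct events with both ends in $I$. Its edges are alternately *links* and *bridges*, and it begins and ends with a link. Every bridge is a pair of $\sigma_H$ for some $H\in\mathcal P(I)$.

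**Lemma 6.** There is a set of at most $\sum_Ie_I$ *stored pairs*, each a pair of some $\sigma_H$ tagged with its window $H$, and a family of chains for leaves, with two properties.

1. The bridges of the family are the stored pairs, each used once.
2. The links of the family are the stored pairs and the pairs of $\sigma_{\rm root}$, each used once.

*Proof.* Going down the tree, we construct a perfect matching $\tau_I$ of the events of $I$. Each pair of $\tau_I$ carries a chain for $I$ that joins its two events, and these chains are vertex-disjoint. At the root, $\tau=\sigma$, and each pair is a single link.

Given $\tau_I$, consider the multigraph $\tau_I\cup\sigma_{I'}$. It consists of cycles inside $I'$ and paths with both ends in $I''$. Store the pairs of $\sigma_{I'}$ that lie on paths, and let $s_I$ be their number.

- Let $\tau_{I''}$ match the two ends of each path. The chain of such a pair is the concatenation of the chains along the path, with the newly stored pairs as bridges.
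- Let $\tau_{I'}$ consist of the pairs of $\tau_I$ on cycles, which keep their chains, and the newly stored pairs, each as a single link.

The chains carried at the leaves have properties 1 and 2.

To count the stored pairs, let $d(\tau,\sigma)\ge0$ be the number of pairs of $\sigma$ minus the number of cycles of $\tau\cup\sigma$. A common pair counts as a cycle. A switch in $\sigma$ changes $d$ by at most one.

Suppose $\tau_I\cup\sigma_{I'}\cup\sigma_{I''}$ has $z'$ cycles inside $I'$ and $z''$ other cycles. Then

$$d(\tau_{I'},\sigma_{I'})=|\sigma_{I'}|-s_I-z',\qquad d(\tau_{I''},\sigma_{I''})=|\sigma_{I''}|-z''.$$

Therefore

$$s_I+d(\tau_{I'},\sigma_{I'})+d(\tau_{I''},\sigma_{I''})=d(\tau_I,\sigma_{I'}\cup\sigma_{I''})\le d(\tau_I,\sigma_I)+e_I.$$

Sum over the tree, using $d=0$ at the root and $d\ge0$ at the leaves. ∎

### 6.3 Counting Chains

Divide the position cube into $Z=\nu^n$ equal *cells*, where $\nu=\lceil L^{1/n}\rceil$. Index them by $z\in\{1,\dots,\nu\}^n$. A function of cells is applied to an event through the cell of its position. Let $\langle G\rangle$ denote the average of a kernel $G$ over all pairs of cells. Define

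$$\kappa(z,z')=\ell^{-17}Z\,(1+\|z-z'\|_\infty)^{-n}.$$

Then $\kappa\ge\ell^{-17}$ and $\langle\kappa\rangle\le C\ell^{-16}$. The kernel is large on short pairs.

An event is *ordinary* if it is not a dummy event and its cell held at most $\ell$ real jobs just before it. Under any policy, ordinary events occur in each cell with intensity at most $\ell+2\varrho\le2\ell$.

We now define a symmetric kernel $G_I$, known at the start of $I$, together with a notion of a good event. Put $\vartheta=\ell^{-10}$. An event $v\in I$ is *good for $I$* if it is ordinary, $I$ has at most $\ell|I|$ events, and

$$\frac1Z\sum_zG_I(v,z)\le\vartheta,\qquad\sum_{\substack{v'\in I\text{ ordinary}\\v'\ne v}}G_I(v,v')\le\vartheta|I|.\tag{6}$$

Set $G_{\rm root}=\kappa$ and $G_{I'}=G_I$, and let

$$G_{I''}(z,z')=G_I(z,z')+\sum_{r\ge1}|I'|^{-r}\sum G_I(z,v_1)\,G_I(v_1',v_2)\cdots G_I(v_r',z').\tag{7}$$

The inner sum is over sequences of ordered pairs $(v_i,v_i')$ of $\sigma_{I'}$ whose events are good for $I'$ and satisfy $v_i'\ne v_{i+1}$.

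An event is *good* if it is good for every window that contains it. Otherwise it is *bad*.

**Lemma 7.** The expected number of bad events is at most $CW\ell^{-3}$.

*Proof.* Average (7) over $z,z'$ and apply (6) repeatedly. There are at most $\ell|I'|$ choices of $v_1$, so the $r$-th term contributes at most $\ell\vartheta^{r+1}$. Over all generations, we obtain the deterministic bound

$$\langle G_I\rangle\le\langle\kappa\rangle+4\ell^2\vartheta^2\le C\ell^{-16}.$$

Condition on $t_0$ and on the history before $I$, which fixes $G_I$. Sum the two left sides of (6) over the ordinary events $v\in I$. By the intensity bound, the expectations of these sums are at most

$$\frac{2\ell|I|Z}{L}\langle G_I\rangle\qquad\text{and}\qquad\Big(\frac{2\ell|I|Z}{L}\Big)^2\langle G_I\rangle.$$

For the second sum, apply the intensity bound first to the later event of each pair and then to the earlier one. Since $Z\le2^nL$, Markov's inequality shows that at most $C\ell^{-4}|I|$ ordinary events violate (6), in expectation. Summing over windows gives $CW\ell^{-3}$.

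The other causes of badness are negligible. There is at most one dummy event per leaf. The population of a cell is dominated by a Poisson variable of mean $2\varrho$. The number of real events in $I$ is dominated by a Poisson variable of mean $(2\varrho+2)|I|$. Poisson tails make the expected number of events affected by the last two conditions $o(1)$. ∎

**Lemma 8.** Let $q_1,\dots,q_r$ be consecutive links of a chain for a leaf $E$. Let $H_0$ be the window of the bridge before $q_1$, and $H_i$ the window of the bridge after $q_i$. Where the chain ends and there is no such bridge, use $E$. If all events of these links and bridges are good, then

$$\prod_{i=1}^r\kappa(q_i)\le\ell^{14}\,\frac{\prod_{i=0}^r|H_i|}{\min_i|H_i|}.$$

*Proof.* Define the *weight* of an alternating route as the product of $\kappa$ over its links, divided by the product of the window sizes of its bridges.

We first claim that $G_I(z,z')$ is at least the weight of any route from $z$ to $z'$ that starts and ends with a link and whose bridges use distinct good events from $\mathcal P(I)$. This follows by induction down the tree. For $I''$, cut the route at its bridges in $I'$. Each piece has weight at most the corresponding value of $G_I$, so the route has weight at most one term of (7).

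Now let $H$ be the latest of $H_0,\dots,H_r$. It has the minimum size, and the windows different from it lie in $\mathcal P(H)$. Cut the run of links at every index $i$ with $H_i=H$.

A piece between two consecutive cuts joins distinct good events $v,v'\in H$. By (6), its weight is at most $G_H(v,v')\le|H|$.

There are at most two outer pieces. Each starts at a good event $v\in H$ and ends with the bridge in $H_0$ or $H_r$. Extend it by one link to an arbitrary cell $z$. Since $\kappa\ge\ell^{-17}$, the weight of the piece is at most $\ell^{17}G_H(v,z)$. Averaging over $z$ and using (6) bounds it by $\ell^7$.

If $H$ occurs $p$ times among the $H_i$, there are $p-1$ inner pieces. Multiplying the bounds proves the lemma. ∎

### 6.4 Proof of Theorem 2

Take the chains of Lemma 6. Every link or bridge $q$ is a pair of $\sigma_I$ for its window $I$. Put $w(q)=\log|I|$.

Call a link *exceptional* if its length exceeds $\bar\Delta\ell^4/|I|$, or if it or an adjacent bridge contains a bad event. Let $X$ be the number of exceptional links. An event lies in at most $2\ell$ links and $2\ell$ bridges. So (5), Markov's inequality and Lemma 7 give

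$$\mathbb EX\le CW\ell^{-2}.\tag{8}$$

Put $\xi=\log\bar\Delta+20\log\ell$. A non-exceptional link has length at most $d=\bar\Delta\ell^4/|I|$, and $d\ge1/\nu$. Hence $\kappa(q)\ge\ell^{-17}(3d)^{-n}$. As $n\ge2$, this gives

$$\log\kappa(q)-14\log\ell\ge n(w(q)-\xi).\tag{9}$$

**One Inequality for Each Time Scale.** Fix $\omega\ge\xi$. Consider a maximal run of consecutive non-exceptional links with $n(w(q)-\xi)>\omega$. Take logarithms in Lemma 8, apply (9), and subtract $r\omega$ from both sides. Leaves satisfy $\log|E|\le\xi\le\omega$, so

$$\sum_{q\text{ in the run}}\big(n(w(q)-\xi)-\omega\big)\le\sum_{\text{bridges }p\text{ touching the run}}(w(p)-\omega)^+.$$

Different maximal runs touch different bridges. Summing over the runs gives

$$\sum_{\text{links }q}\big(n(w(q)-\xi)-\omega\big)^+\le\sum_{\text{stored }p}(w(p)-\omega)^++n\ell X.\tag{10}$$

Change variables by putting

$$w^\star=\frac{n\xi}{n-1},\qquad g(p)=w^\star-w(p),\qquad g^\circ=w^\star-\log W,\qquad g_i=\frac{\xi}{(n-1)n^i}.$$

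Take $\omega=w^\star-g_i$, which is at least $\xi$. The links are the root pairs and the stored pairs, so (10) becomes

$$|\sigma_{\rm root}|\,(g_i-ng^\circ)^+\le\sum_{\text{stored }p}f_i(g(p))+n\ell X,\qquad f_i(g)=(g_i-g)^+-(g_i-ng)^+.\tag{11}$$

**Combining the Scales.** Use the weights $\beta_0=n/((n-1)g_0)$ and $\beta_i=1/g_i$ for $1\le i\le c$. They satisfy

$$\sum_{i<j}\beta_i=\frac1{(n-1)g_j}\quad(1\le j\le c+1),\qquad\sum_{i=0}^c\beta_ig_i=c+\frac n{n-1}.$$

We claim that $f=\sum_{i=0}^c\beta_if_i\le1$ everywhere. Indeed, $f_i(g)=(n-1)g$ for $g\le g_{i+1}$, $f_i(g)=0$ for $g\ge g_i$, and $f_i$ is linear in between. So $f$ equals $1$ at $g_1,\dots,g_{c+1}$ and vanishes for $g\ge g_0$. It is linear between these points and increasing for $g\le g_{c+1}$.

Multiply (11) by $\beta_i$, sum over $i$, and take expectations. Each stored pair contributes at most $1$, and their number is bounded by Lemmas 5 and 6. Also $\mathbb E|\sigma_{\rm root}|\ge D-1$. Dividing by $D-1$ and using (8), we get

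$$c+\frac n{n-1}-\frac{n\,g^\circ}{(n-1)g_{c+1}}\le c+\frac C{\ell^2}+\frac C{\ell\,g_{c+1}}.$$

Since $g_{c+1}\le C\ell$, it follows that $g^\circ\ge g_{c+1}-1$. Equivalently,

$$\log W\le\frac{n-n^{-(c+1)}}{n-1}\,\xi+1=\frac{\xi}{\alpha_c}+1.$$

Substituting $W=L\ell^{-3}$ and $e^\xi=\bar\Delta\ell^{20}$ gives $\bar\Delta\ge e^{-1}L^{\alpha_c}\ell^{-23}$. As $\bar\Delta\le C\Delta$, the theorem follows. ∎

## 7 Conclusions

For regular workloads with at least two resources, we determined the worst-case loss exponent for every integer migration budget. A budget of one migration per departure, as in [12], lowers the exponent from $n/(n+1)$ to $n^2/(n^2+n+1)$. Each further migration divides the remaining distance to $1-1/n$ by about $n$. Fixed slots with refill migrations attain these exponents, and no other use of the same budget improves them.

The results are asymptotic, and we have not optimized the constants or the logarithmic factors. For $c\ge1$, the lower bound is a worst-case statement, and particular workloads may allow a smaller loss. Non-integer budgets, general service times and time-varying demand remain open.

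## Appendix

### A. Proof of Proposition 1

First give each level-$k$ pool of stage $j<J$ the fractional number $(1-\eta_j)(b-1)m_{j,k}$ of slots. At stage $J$, use the factor $1+\eta_J$. The subtree counts then equal their required values exactly. The total number of slots is at most

$$\sum_{j<J}(N_j-N_{j+1})+N_J+N_{J+1}\le N_0+\Lambda.$$

Pack each stage and level separately, using Lemma 1. Level $k$ of stage $j$ has at most $2N_jb^{k-k_j}\le2b\Lambda b^k$ slots, so its overhead is at most $C\Lambda$ servers. There are $O(\ell^2)$ pairs $(j,k)$. Including the top pools, we use at most $L'+C\Lambda\ell^2$ servers, where $C$ does not depend on $C_1$.

We now use the Beck–Fiala theorem [2] in its matrix form. If every column of a matrix $A$ has absolute sum at most $t$, then any real vector $x$ can be rounded up or down in each coordinate to an integer vector $\hat x$ with $\|A(x-\hat x)\|_\infty\le2t$.

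Let $x$ be the fractional packing. Take one row that counts servers. For each stage and node, take one row that counts the slots of that stage in the subtree of the node. Every slot dominates a possible job size, so a configuration has at most $K$ slots. Each slot lies in at most $k_0+1$ subtrees. Thus $t=O(\ell)$, and the rounded packing has the required counts. For large $C_1$, it uses at most $L$ servers. ∎

### B. Proof of Proposition 3

Put $t_j=t-L^2+(j+1)L$ for $-1\le j\le J$. Let $\mathcal E_j$ be the event that the state is $j$-balanced throughout $[t_j,t]$.

**The Event $\mathcal E_{-1}$.** At time $t'$, the retained jobs form a Poisson set with intensity $L'(1-e^{-\mu t'})\,y(d\theta)$. Consider the number of jobs in a level-$k$ node, and the sum of their service rates. For $t'\ge L^2$, their means are within $o(1)$ of $N_{0,k}$ and of the retained arrival rate in the node, respectively.

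Since $N_{0,k}\ge\ell^4$, Bernstein's inequality bounds the probability of a deviation of $\frac12\ell\sqrt{N_{0,k}}$ by $e^{-\ell^2/C}$. A violation during $[t_{-1},t]$ requires either such a deviation at $t_{-1}$ or a jump from a state with such a deviation. The jump rate has second moment $O(L^2)$. By Cauchy–Schwarz, the expected number of these jumps is at most $CL^3e^{-\ell^2/(2C)}$. A union bound over the $O(L)$ nodes gives $\mathbb P(\mathcal E_{-1}^c)\le e^{-\ell^2/C}$, with a larger $C$.

**From Stage $j-1$ to Stage $j$.** Fix a node $Q$ of level $k\le k_j$. Let $\zeta$ be the first time from $t_{j-1}$ onward at which the state is not $(j-1)$-balanced. Put

$$r=5aN_{0,k},\qquad\varepsilon=\frac{\gamma_{j,k}}{40a},\qquad\Psi=\exp\Big(\frac\varepsilon2\,|S_j(Q)-T_{j,k}|\Big).$$

By Lemma 4, before $\zeta$ the jump rate is at most $r$, and the drift toward the target is at least $\varepsilon r$.

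When $|S_j(Q)-T_{j,k}|\ge1$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ bounds the drift of $\Psi$ by $-\varepsilon^2r\Psi/4$. Otherwise, $\Psi\le e$ both before and after a jump. In either case, the drift is at most $-\varepsilon^2r\Psi/4+3r$.

If $\zeta>t_{j-1}$, then $\Psi(t_{j-1})\le e^{\varepsilon r/2}$ by Lemma 3(b). Also $t_j-t_{j-1}=L\ge2/\varepsilon$. Dynkin's formula for the process killed at $\zeta$ gives

$$\mathbb E[\Psi(t');\,t'<\zeta]\le e^{\varepsilon r/2-\varepsilon^2r(t'-t_{j-1})/4}+\frac{12}{\varepsilon^2}\le\frac{13}{\varepsilon^2}\qquad(t'\ge t_j).$$

On $\mathcal E_{j-1}$, a violation at $Q$ during $[t_j,t]$ requires either a violation at $t_j$ or a jump from a state with deviation above $\ell^2/\gamma_{j,k}-1$. By Markov's inequality, this has probability at most

$$C(1+rL^2)\,\varepsilon^{-2}e^{-\ell^2/(80a)}.$$

The prefactor, the number of nodes and the number of stages are all at most polynomial in $L$. A union bound completes the proof. ∎

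### C. Proofs of Corollary 2 and Proposition 2

**Proof of Corollary 2.** Divide sizes into dyadic cubes of side $h\le1/L$, and rewards into intervals of length $1/L$. This gives finitely many boxes of types. Estimate the workload of a box by summing $1/\mu$ over its arrivals up to time $t$ and dividing by $Lt$. The estimates converge almost surely.

Suppose an estimate $\hat\rho$ is within $h^n$ of the true box workloads in total absolute error. Solve the finite version of (1) for $\hat\rho$, with sizes and rewards rounded down. Its solution $\hat y$ has value at least $U^\star-C/L$. Spread $\hat y$ uniformly within each size cube, so that its density is at most $B+1$, and build SRA from it.

Lemma 1 still holds, because the telescoping bound gives $\int\bar p\,d\hat y\le1+Ch$. Retain each arrival with probability $(L'/L)\hat y/\hat\rho$ for its box, and route it according to a uniformly random point of its size cube. Each node used has more mass than a size cube, so $\mathcal D(Q)$ is a union of size cubes. The true job therefore fits in its slot.

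The mean of each $Y_0(Q)$ changes by at most $Lh^n\le1$, which the slack in Section 5 and Appendix B absorbs. This plan thus satisfies the bound of Theorem 1. It regenerates whenever no retained job is present, so its long-run average reward satisfies the same bound almost surely.

Now check the estimates at integer times. Whenever they differ by more than $h^n$ from those in use, let the system empty and start a new plan. If the estimated density exceeds $B+1$, the plan rejects all jobs. Almost surely there are finitely many plans, and the last is based on estimates within $h^n$ of the truth. The almost sure bound holds simultaneously for all of the countably many accurate plans, and hence for the last. Fatou's lemma gives the bound on $F^\pi(L)$. No job is moved more than $c$ times. ∎

**Proof of Proposition 2.** Put $\varepsilon=L^{-1/(n+1)}<\delta$. Call a server *tight* if all its residual capacities are below $\varepsilon$. Call it *open* if some residual capacity is at least $\delta$. Let $P_{\rm tight}$ and $P_{\rm open}$ be the expected numbers of such servers, averaged over $[0,t]$.

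A tight server ceases to be tight at rate at least $1$. Only an open server can receive a job. It becomes tight only through an arrival whose size lies in a given cube of volume $\varepsilon^n$, which happens at rate at most $aBL\varepsilon^n$. No server is tight initially, so

$$P_{\rm tight}\le aBL\varepsilon^nP_{\rm open}.$$

Since $U^\star=1$, each server loses the average of its residual capacities. If $P_{\rm tight}\le L/2$, the time-averaged loss is at least $L\varepsilon/(2n)$. Otherwise, it is at least $(\delta/n)P_{\rm open}\ge\delta\varepsilon^{-n}/(2naB)$. Both bounds are at least $L^{n/(n+1)}/C$. ∎
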